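# The Price of Non-Negativity When Covariability Classes Are Mixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice tensor component analysis (sliceTCA) describes neural data by components from three covariability classes, and it is often fitted under non-negativity constraints. We ask how much accuracy these constraints can cost when the data are non-negative. Suppose that an unconstrained model has relative squared error $\ell$, and allow the non-negative model any number of components that does not grow with the size of the tensor. With one class, extra components bring the error arbitrarily close to $\ell$. With mixed classes they need not, and we determine the worst case exactly. For two classes it is $\sqrt\ell/(2-\sqrt\ell)$ when $\ell\le 1/4$, and $(1+8\ell)/9$ otherwise. For three classes it is an explicit envelope that behaves as $(\ell/432)^{1/3}$ when $\ell\to0$. Thus non-negative models can always retain, up to an arbitrarily small error, $8/9$ of the explained sum of squares with two classes and $3/4$ with three. Both fractions are sharp. Finally, we construct non-negative tensors that are exact sums of three signed components but whose exact non-negative decompositions need as many components as there are neurons.

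## 1 Introduction

Non-negativity is a common way to make a decomposition interpretable, because non-negative parts cannot cancel [Lee and Seung, 1999]. Pellegrino et al. [2023] brought this constraint to the slice rank [Tao and Sawin, 2016]. Their method, sliceTCA, separates variability shared across neurons, time and trials. They used its non-negative version for a circuit model and for reaching data, and they proposed choosing the number of components from the behavior of the loss.

This raises a question about how to read such a loss. If non-negative sliceTCA stops improving as components are added, has it found the structure that unconstrained sliceTCA would find? For matrices, a bounded number of extra components suffices. One can cluster neurons with similar loadings and give each cluster a non-negative component, which approaches the accuracy of any given low-rank fit.

The closest earlier work concerns exact matrix factorizations. Rank and non-negative rank agree up to rank two [Cohen and Rothblum, 1993]. A non-negative matrix of rank three with $N$ rows can need on the order of $\sqrt N$ non-negative components [Fiorini et al., 2012], but never more than $O(N^{2/3})$ [Shitov, 2014]. With rank $N^{o(1)}$ it can need $N^{1-o(1)}$ [Kwan et al., 2022]. Related work on tensors treats sums of outer products of vectors [Qi et al., 2016, Wang and Yuan, 2026]. To our knowledge, the cost of non-negativity for slice decompositions has not been studied.

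Here we show that mixing classes creates a floor on the non-negative loss that no bounded number of components can remove. We first exhibit the floor in a population of rectified neurons. We then prove that such populations determine the worst case over all non-negative data. Finally, we give a maximal separation for exact decompositions and show that one signed baseline parameter removes both effects.

## 2 Results

### 2.1 Overview of the problem

Let $X$ be a nonzero, non-negative $N\times T\times K$ tensor. A *model* is a sum of neuron-, time- and trial-slicing components:

$$Y_{ntk}=\sum_{r=1}^{R_{\rm neuron}}u^{(r)}_nA^{(r)}_{tk}+\sum_{r=1}^{R_{\rm time}}v^{(r)}_tB^{(r)}_{nk}+\sum_{r=1}^{R_{\rm trial}}w^{(r)}_kC^{(r)}_{nt}.$$

Its *type* is $(R_{\rm neuron},R_{\rm time},R_{\rm trial})$, and the three sums are its *classes*. It is a *non-negative model* if every loading vector and every slice is non-negative. Its *loss* is $\|X-Y\|^2/\|X\|^2$ in the Frobenius norm, without centering. We call one minus the loss the *explained fraction*.

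For $m\in\{1,2,3\}$ and $\ell\in[0,1]$, let $\Phi_m(\ell)$ be the least number with the following property.

> For every $R$ and $\varepsilon>0$ there is an $R'$ such that, whenever a non-negative tensor of any size has a model with at most $R$ components, at most $m$ classes and loss at most $\ell$, it has a non-negative model with at most $R'$ components and loss at most $\Phi_m(\ell)+\varepsilon$.

The non-negative model may use all three classes. The only restriction is that $R'$ must not depend on the tensor. Some restriction is needed, since $\min(N,T,K)$ components can store the data slice by slice.

### 2.2 A loss floor in a simple model of rectified neurons

Consider neurons that receive $m\in\{2,3\}$ binary inputs, one from each of $m$ classes:

$$X_{ntk}=G(e^1_{tk},e^2_{nk},e^3_{nt}).\tag{1}$$

Here $N=T=K$, and all input entries are independent Bernoulli variables with a fixed mean $p\in(0,1)$. The response $G\ge0$ is fixed and nonzero, and it ignores its third argument if $m=2$.

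Let $\ell(G)$ be the least value of $\mathbb E(G-\sum_{i\le m}f_i(e^i))^2/\mathbb EG^2$ over real functions $f_i$. Let $\ell_+(G)$ be the least value over non-negative $f_i$.

**Proposition 1.** *With probability tending to one as $N\to\infty$, the tensor (1) has a model with one component in each of $m$ classes and loss $\ell(G)+o(1)$, while every non-negative model with $R'$ components has loss at least*

$$\ell_+(G)-o(1)-O\big(\sqrt{R'/N}\big).$$

For example, take $G=[1-e^1-e^2]_+$, where $[x]_+=\max(x,0)$. This neuron is silenced by either of two inhibitory inputs. For small $p$, the signed model $1-e^1-e^2$ errs only when both inputs are active. In a non-negative additive model, the two inhibitory effects together cannot exceed the baseline, so errors occur when just one input is active. The exact values are $\ell(G)=p^2$ and $\ell_+(G)=p/(2-p)$.

At $p=0.1$, two signed components therefore explain $99\%$ of the sum of squares, whereas $o(N)$ non-negative components explain at most about $94.7\%$. With three such inputs, the figures are $97.2\%$ and $86.8\%$.

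### 2.3 Rectified neurons determine the worst case

To describe the worst case, consider the points

$$(\ell,\ell_+)=\frac{(\omega,\;1+\omega)}{1+\zeta+\omega}.\tag{2}$$

For $m=2$, take $V>0$ and

$$\zeta=\frac{(2+V)^2}{V},\qquad \omega=\frac{4(1+V)}{V^2}.\tag{3}$$

For $m=3$, take $V>0$, $\ \frac{3+V}{2}\le\mu\le\frac{2(3+V)^2}{9+V}$, and

$$\zeta=\frac{\mu^2}{V},\qquad \omega=\frac{3V(3+2V-\mu)^2+27(\mu-2-V)^2}{V^3(1+V)}.\tag{4}$$

Each point equals $(\ell(G),\ell_+(G))$ for a rectified neuron $G=[\theta-e^1-\dots-e^m]_+$ with $1\le\theta\le m-1$ and $p=m/(m+V)$ (Section 4.1.4). Let $\mathcal P_m$ consist of these points together with $(0,0)$ and $(1,1)$. Let $\mathcal P_1=\{(0,0),(1,1)\}$.

**Theorem 2.** *The function $\Phi_m$ is the least concave function on $[0,1]$ whose graph lies on or above $\mathcal P_m$. In particular:*

1. $\Phi_1(\ell)=\ell$.
2. *For two classes,*
$$\Phi_2(\ell)=\begin{cases}\sqrt\ell/(2-\sqrt\ell),&0\le\ell\le1/4,\\ (1+8\ell)/9,&1/4\le\ell\le1.\end{cases}$$
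3. *For three classes, $\Phi_3(\ell)\le(1+3\ell)/4$, with equality for $\ell\ge1/2$. As $\ell\to0$,*
$$\Phi_3(\ell)=(1+o(1))(\ell/432)^{1/3}.$$

*The upper bounds are achieved using only the classes of the given model.*

Non-negativity can thus replace a small loss by a constant times its $m$-th root. The theorem assumes nothing about the distribution or the magnitudes of the entries.

Its proof uses a regularity lemma, so the resulting $R'$ is enormous. The two linear bounds also have a more economical construction: cluster each axis by its loadings, average the data within clusters, and take a multiple of the sum of these averages.

**Proposition 3.** *Let $0<\varepsilon<1$. If $X\ge0$ has a model with $R$ components, $m$ classes and loss $\ell\le1$, then it has a non-negative model with at most $m(27(R+3)/\varepsilon)^R$ components whose explained fraction is at least*

$$\frac{4m}{(m+1)^2}(1-\ell)-\varepsilon.$$

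The factor is $1$, $8/9$ or $3/4$ for one, two or three classes. By Theorem 2, none of these factors can be improved.

### 2.4 Three signed components can require one non-negative component per neuron

Since $\Phi_m(0)=0$, non-negative data with an exact signed decomposition can be approximated to any fixed accuracy with boundedly many non-negative components. Exact reconstruction is different. Write $\operatorname{srk}_+(X)$ for the least number of components in a non-negative model equal to $X$.

**Theorem 4.**

1. *If $X\ge0$ equals a model with at most two components, then $\operatorname{srk}_+(X)\le3$.*
2. *If $T=K\ge8N$ is a power of two, there is an $X\ge0$ of type $(2,1,0)$ with $\operatorname{srk}_+(X)=N$.*
3. *If $T=N\ge3$ and $K\ge N\ln N$, there is an $X\ge0$ of type $(1,1,1)$ with $\operatorname{srk}_+(X)\ge(N-2)/10$.*

Up to permuting axes, the only other type with three components is $(3,0,0)$, for which Shitov's matrix bound gives $\operatorname{srk}_+(X)=O(N^{2/3})$. Among types with three components, a cost linear in the shortest side therefore occurs precisely for the mixed ones.

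### 2.5 A signed baseline removes the price

Both obstructions disappear if the model may subtract one constant. The following observation adapts a simplex construction familiar from semi-non-negative matrix factorization [Gillis and Kumar, 2015].

**Proposition 5.** *If $Y$ has $R$ components in $m$ classes, then adding a sufficiently large constant to every entry of $Y$ gives a non-negative model with at most $R+m$ components.*

## 3 Discussion

A plateau in the non-negative loss need not mean that the residual lacks slice structure. In Proposition 1, two or three signed components can outperform every non-negative model with $o(N)$ components. Conversely, Theorem 2 limits how much a sufficiently large non-negative model can miss.

The obstruction arises when inputs from different classes each suppress activity strongly, while rectification prevents their joint effect from making the response negative. Preprocessing matters for the same reason. By Proposition 5, raising the zero level of the data eventually removes the cost. Comparing fits with and without a signed baseline is therefore a possible diagnostic, although the baseline reintroduces cancellation.

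These are worst-case results about optimal reconstruction. They do not estimate the gap in a particular recording, and they do not address held-out loss or the behavior of an optimizer. We also leave open how many components are needed to come within $\varepsilon$ of $\Phi_m$, and whether type $(1,1,1)$ can force a linear cost when all three sides are equal.

## 4 Methods

### 4.1 Additive approximation with independent inputs

Call $(\sigma,\tau)$ *admissible* if $\sigma\ge0$ and the line $\sigma x+\tau$ lies on or above $\mathcal P_m$. Then $\tau\ge0$ and $\sigma+\tau\ge1$.

In this section $x_1,\dots,x_m$ are independent variables with finitely many values, each of positive probability, and norms are in $L^2$. An *additive* function has the form $\sum_if_i(x_i)$. We use the orthogonal decomposition of Hoeffding [1948].

**Lemma 6.** *Let $G(x_1,\dots,x_m)\ge0$, with $m\le3$, and let $Z=\sum_if_i(x_i)$ be its best approximation with all $f_i\ge0$. For every additive $Y$ and every admissible $(\sigma,\tau)$,*

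$$\|G-Z\|^2\le\sigma\|G-Y\|^2+\tau\|G\|^2.$$

For $m=1$ we have $Z=G$. The next three subsections prove the other cases.

#### 4.1.1 Optimality conditions

Let $PG$ be the orthogonal projection of $G$ onto the additive functions, and put $H=G-PG$. It suffices to treat $Y=PG$. A choice of non-negative $f_i$ is optimal if and only if

$$\alpha_i:=\mathbb E[Z-G\mid x_i]\ge0,\qquad f_i\alpha_i=0\qquad\text{for all }i.\tag{5}$$

The $\alpha_i$ have a common mean. If it is zero, then $Z=PG$, and the lemma follows from $\|H\|\le\|G\|$ and $\sigma+\tau\ge1$. Otherwise, rescale $G$ to make this mean one, and set

$$\xi_i=\alpha_i-1,\quad V_i=\mathbb E\xi_i^2,\quad V=\sum_iV_i,\quad D=1+V,\quad \mu=\mathbb EZ.$$

Then

$$G=Z-\Big(1+\sum_i\xi_i\Big)+H.\tag{6}$$

The three terms are orthogonal, because $H$ is orthogonal to additive functions and $\langle Z,Z-G\rangle=\sum_i\mathbb E f_i\alpha_i=0$. Consequently,

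$$\sigma\|H\|^2+\tau\|G\|^2-\|G-Z\|^2=\tau\|Z\|^2+(\sigma+\tau-1)\|H\|^2+(\tau-1)D.$$

The right side is nondecreasing in $\|Z\|^2$ and $\|H\|^2$. By (2) and admissibility, it is enough to find a pair $(\zeta,\omega)$ from (3) or (4) with

$$\|Z\|^2\ge\zeta D,\qquad\|H\|^2\ge\omega D.\tag{7}$$

We obtain these bounds by testing $G\ge0$ against products of the $\alpha_i$. For $I\subseteq\{1,\dots,m\}$, independence, (5) and (6) give

$$0\le Q_I:=\mathbb E\Big[G\prod_{i\in I}\alpha_i\Big]=\sum_{i\notin I}\mathbb Ef_i-1-\sum_{i\in I}V_i+\sum_{\substack{J\subseteq I\\|J|\ge2}}\Big\langle H,\prod_{j\in J}\xi_j\Big\rangle.\tag{8}$$

Summing over singletons yields

$$(m-1)\mu\ge m+V.\tag{9}$$

Orthogonality in (6) gives $\mu=-\operatorname{cov}(Z,\sum_i\xi_i)$, so $\mu^2\le V\operatorname{var}Z$. Hence $V>0$ and

$$\|Z\|^2\ge D\mu^2/V.\tag{10}$$

#### 4.1.2 Two inputs

For $I=\{1,2\}$, (8) says $\langle H,\xi_1\xi_2\rangle\ge D$. Since $\|\xi_1\xi_2\|^2=V_1V_2\le V^2/4$, we obtain $\|H\|^2\ge4D^2/V^2$. Together with (9) and (10), this proves (7) for the pair (3).

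#### 4.1.3 Three inputs

Here we need a further constraint. Replace $G$ by the non-negative function of least norm with the same projection $PG$. This preserves $Z$ and the $\alpha_i$ and does not increase $\|H\|$, so it suffices to prove (7) for the replacement. The optimality conditions of this quadratic program show that it has the form $G=[\sum_i\varphi_i(x_i)]_+$.

Any two sections $G(x,\cdot,\cdot)$ and $G(x',\cdot,\cdot)$ are therefore pointwise comparable. Their means are the values of $f_1-\alpha_1$ at $x$ and $x'$, plus a common constant. If $\alpha_1(x)>\alpha_1(x')$, then $f_1(x)=0$, so the first section has the smaller mean and lies below the second.

Thus $G$ and $\alpha_1$ are oppositely ordered for fixed $x_2,x_3$, and their conditional covariance is at most zero. Multiplying by $\alpha_2\alpha_3$ and averaging gives $Q_{123}\le Q_{23}$. The same holds for the other two pairs.

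Put $U_2=\sum_{i<j}\xi_i\xi_j$ and $U_3=\xi_1\xi_2\xi_3$, and let $h=\langle H,U_2\rangle$ and $g=\langle H,U_3\rangle$. By (8), our constraints imply

$$Q_{123}=h+g-D\ge0,\qquad h-(3+2V-\mu)\ge3Q_{123}.\tag{11}$$

The functions $U_2$ and $U_3$ are orthogonal, with squared norms at most $V^2/3$ and $V^3/27$. Bessel's inequality gives

$$\|H\|^2\ge q(h,g):=3h^2/V^2+27g^2/V^3.$$

Define

$$h_0=\frac{9D}{9+V},\quad h'=\max(h_0,\,3+2V-\mu),\quad g'=D-h',\quad\mu'=3+2V-h'.$$

Since $3+2V-h_0=2(3+V)^2/(9+V)$, inequality (9) shows that $\mu'$ is in the range allowed in (4). Also $\mu'\le\mu$. Convexity of $q$ gives

$$q(h,g)-q(h',g')\ge\frac6{V^3}\big[(Vh'-9g')(h-h')+9g'Q_{123}\big].$$

If $h'=h_0$, then $Vh'=9g'>0$, and the bracket is non-negative. Otherwise $Vh'>9g'$, and (11) gives $h-h'\ge3Q_{123}$. The bracket is then at least $[Vh'+2(Vh'-9g')]Q_{123}\ge0$.

Therefore $\|H\|^2\ge q(h',g')$. With (10), this proves (7) for the parameters $(V,\mu')$ and completes the proof of Lemma 6. ∎

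#### 4.1.4 Cases of equality

Fix parameters in (3) or (4), taking $\mu=2+V$ if $m=2$. Let the inputs $e^i$ be Bernoulli with mean $p=m/(m+V)$, and set

$$\alpha_i=\frac{e^i}{p},\qquad f_i=\frac{\mu(1-e^i)}{m(1-p)}.$$

Then $V_i=V/m$ and $Z=\mu(1-\sum_i\xi_i/V)$. For $m=2$, take $H=4D\xi_1\xi_2/V^2$. For $m=3$, take

$$H=3hU_2/V^2+27gU_3/V^3,\qquad h=3+2V-\mu,\quad g=D-h.$$

Define $G$ by (6). Conditions (5) hold, and so does equality in (7). Thus $(\ell(G),\ell_+(G))$ is the point (2).

It remains to identify $G$. By symmetry, it takes a single value $G_j$ when $j$ inputs are active. The identity in (8) now computes the mean of $G$ given that all inputs in $I$ are active.

For $m=2$, it gives $G_1=G_2=0$, and $\mathbb EG=\mu-1>0$ gives $G_0>0$. For $m=3$, it gives $G_3=G_2=0$ and $G_1\ge0$. Only $H$ contributes to a second difference, so

$$G_0-2G_1+G_2=\frac{3(Vh-9g)}{p^2V^3}\ge0,$$

where we used $h\ge h_0$. In both cases, $G$ is a positive multiple of $[\theta-\sum_ie^i]_+$ with $1\le\theta\le m-1$.

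### 4.2 From arbitrary tensors to independent inputs

We now prove that

$$\Phi_m(\ell)\le\sigma\ell+\tau\quad\text{for every admissible }(\sigma,\tau).\tag{12}$$

Fix $R$, $\sigma$, $\tau$ and a small $\delta>0$. Throughout this section, $o(1)$ tends to zero with $\delta$, uniformly over tensors of all sizes.

#### 4.2.1 Rescaling and rounding the loadings

Normalize $\|X\|=1$. Replacing the given model $Y$ by its best scalar multiple, we may assume $\|Y\|\le1$. Let $P_1,P_2,P_3$ project along the three axes onto the spans of its loadings. Then

$$Y=P_1Y+(I-P_1)P_2Y+(I-P_1)(I-P_2)P_3Y.$$

Choosing orthonormal loadings gives

$$Y_{ntk}=\langle u_n,A_{tk}\rangle+\langle v_t,B_{nk}\rangle+\langle w_k,C_{nt}\rangle.\tag{13}$$

The vectors have dimension at most $R$. They satisfy $\sum_n|u_n|^2\le R$ and $\sum_{t,k}|A_{tk}|^2\le1$, and likewise for the other terms. Unused classes contribute zero.

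Put $\Lambda=R+3$ and

$$\lambda_n^2=|u_n|^2+\sum_k|B_{nk}|^2+\sum_t|C_{nt}|^2+c_0,$$

where $c_0>0$ is chosen so that $\sum_n\lambda_n^2=\Lambda$. Define positive weights $\lambda'_t$ and $\lambda''_k$ symmetrically. Give neuron $n$ probability $\lambda_n^2/\Lambda$, and do the same on the other axes.

Multiply the entries of every tensor by $\Lambda^{3/2}/(\lambda_n\lambda'_t\lambda''_k)$. This is an isometry from the Frobenius norm to $L^2$ of the product measure. It preserves the class and the non-negativity of each component, so we work in these coordinates.

Equation (13) still holds, with $u_n$ replaced by $u_n/\lambda_n$, with $A_{tk}$ replaced by $\Lambda^{3/2}A_{tk}/(\lambda'_t\lambda''_k)$, and so on. All loadings now lie in the unit ball, and

$$\mathbb E_t|A_{tk}|^2\le\Lambda^2\ \text{ for every }k,\qquad\mathbb E_k|A_{tk}|^2\le\Lambda^2\ \text{ for every }t.\tag{14}$$

The corresponding bounds hold for $B$ and $C$.

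Round the loadings to a $\delta$-net of the unit ball with at most $(3/\delta)^R$ points. This changes $Y$ by at most $3\Lambda\delta$ in norm. Write the rounded model as $Y=a+b+c$, following (13).

#### 4.2.2 Large values

The functions $X,|A|,|B|,|C|$ have total mean square at most $1+3\Lambda^2$. Consider the disjoint intervals $(\delta^{-j},\delta^{-j-1}]$ for $j\ge0$. For some $j\le(1+3\Lambda^2)/\delta^2$, values in this interval contribute at most $\delta^2$ to that total. Set $M=\delta^{-j}$.

Let $X^{\rm s}$ keep the entries of $X$ that are at most $M$, and let $X^{\rm L}$ keep those above $M/\delta$. Split $a,b,c$ in the same way according to $|A|,|B|,|C|$, and sum the parts to obtain $Y^{\rm s}$ and $Y^{\rm L}$. The discarded parts have norm $o(1)$.

All large parts are supported on a set $\Omega$ of probability $O(\delta^2/M^2)$. A function bounded by $4M$ therefore has inner product $O(\delta)$ with any function of norm $O(1)$ supported on $\Omega$. Thus

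$$\|X-Y\|^2=\|X^{\rm s}-Y^{\rm s}\|^2+\|X^{\rm L}-Y^{\rm L}\|^2+o(1).\tag{15}$$

The tensor $Z^{\rm L}=[a^{\rm L}]_++[b^{\rm L}]_++[c^{\rm L}]_+$ is a non-negative model, with one component for each rounded loading value in each class. It equals $[Y^{\rm L}]_+$ except where two slices are large simultaneously. Those overlaps contribute $o(1)$ in norm, because (14) gives

$$\mathbb E\big[|B|^2\,1_{|A|>M/\delta}\big]\le\Lambda^2\Pr(|A|>M/\delta)=o(1),$$

and likewise for every ordered pair of slices.

As $X^{\rm L}\ge0$, taking the positive part of $Y^{\rm L}$ cannot increase its error. Replace $Z^{\rm L}$ by zero if zero fits better. Since $\sigma+\tau\ge1$, we obtain

$$\|X^{\rm L}-Z^{\rm L}\|^2\le\sigma\|X^{\rm L}-Y^{\rm L}\|^2+\tau\|X^{\rm L}\|^2+o(1).\tag{16}$$

#### 4.2.3 Small values

Round the small slices to a $\delta$-net of the ball of radius $M$. This changes $Y^{\rm s}$ by at most $3\delta$. Each slice now takes at most $\kappa$ values, which we call colors, and $\kappa$ is bounded in terms of $R$ and $\delta$.

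We use the energy-increment proof of the regularity lemma [Szemerédi, 1978, Lovász and Szegedy, 2007]. Start by partitioning each axis into cells on which the rounded loading is constant. For the indicator $\chi$ of a color in one slice, let $\bar\chi$ be its average on each product of two cells. Define

$$\operatorname{disc}(\chi)=\sum_{\text{cell pairs}}\ \max_{S\times S'}\big|\mathbb E[(\chi-\bar\chi)1_{S\times S'}]\big|,$$

where each maximum runs over rectangles inside the cell pair.

Let $\gamma=\delta/(\kappa^3M^2)$. If $\operatorname{disc}(\chi)>\gamma$, split the cells along all the maximizing rectangles. This changes $\bar\chi$ by more than $\gamma$ in $L^1$, so it raises $\mathbb E\bar\chi^2$ by at least $\gamma^2$. Refinement never lowers this quantity for another color. After at most $3\kappa/\gamma^2$ rounds, all discrepancies are at most $\gamma$. Each round turns at most $s$ cells per axis into at most $s2^s$, so the final number of cells is bounded in terms of $R$ and $\delta$.

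The *record* of $(n,t,k)$ consists of its three cells and its three colors. Compare the true law of the record with a decoupled law. Under the latter, we draw the cells as before, then draw the colors independently from their distributions on the respective cell pairs.

For a fixed triple of colors, we pass between these laws by replacing each of three indicators $\chi$ by $\bar\chi$. When replacing $\chi(t,k)$, fix $n$. The other two factors are then $[0,1]$-valued functions of $t$ alone and of $k$ alone. Hence the absolute errors, summed over cell triples, are at most $\gamma$. The other replacements are similar. The two laws therefore differ by at most $3\kappa^3\gamma=3\delta/M^2$ in $L^1$.

Let $G\in[0,M]$ be the conditional mean of $X^{\rm s}$ given the record, with value zero on impossible records. On each cell triple, $Y^{\rm s}$ is an additive function of the $m$ colors in use. Apply Lemma 6 there under the decoupled law. Cap each resulting $f_i$ at $M$, which cannot increase the error at any point.

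Assembling these functions gives a non-negative model $Z^{\rm s}\le3M$. It has at most one component per cell in each class in use. For example, when $n$ ranges over one neuron cell, the assembled $f_1$ depends only on $(t,k)$.

Average the inequality of Lemma 6 over cell triples. Its integrands are $O(M^2)$, so it holds under the true law up to $o(1)$. Since $X^{\rm s}-G$ is orthogonal to every function of the record, replacing $G$ by $X^{\rm s}$ adds $\|X^{\rm s}-G\|^2$ to each of the three squared norms. Using $\sigma+\tau\ge1$, we obtain

$$\|X^{\rm s}-Z^{\rm s}\|^2\le\sigma\|X^{\rm s}-Y^{\rm s}\|^2+\tau\|X^{\rm s}\|^2+o(1).\tag{17}$$

The error of $Z^{\rm s}+Z^{\rm L}$ splits as in (15), and $\|X^{\rm s}\|^2+\|X^{\rm L}\|^2\le1$. Adding (16) and (17) bounds its loss by $\sigma\ell+\tau+o(1)$. This proves (12), using only the original classes. ∎

### 4.3 Proof of Proposition 1

Two events hold with probability tending to one. First, the frequencies of the eight input patterns are within $o(1)$ of their probabilities. This follows from Chebyshev's inequality, since two positions have independent inputs unless they share at least two coordinates. Second, the three centered input matrices have operator norm $O(\sqrt N)$. This is the standard bound for independent, bounded, centered entries [Vershynin, 2018, Theorem 4.4.5].

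On the first event, the additive function $PG$ supplies the required signed model.

For the lower bound, let $Z$ be the best non-negative additive approximation of $G$. Evaluate $G-Z$ on the inputs to form a tensor $E$. By (5), $E=-\alpha_1(e^1)+E'$ with $\alpha_1\ge0$. Here $E'$ is a sum of three terms of the form

$$\varphi(e^1_{tk})\,(e^2_{nk}-p)^i\,(e^3_{nt}-p)^j,\qquad(i,j)\in\{(1,0),(0,1),(1,1)\}.$$

Contract such a term along the neuron axis with a unit vector $x$. Apart from the bounded entrywise factor $\varphi$, the result has the form $B^\top\operatorname{diag}(x)C$. Both matrices have entries bounded by one, and one of them, say $B$, is a centered input matrix. Therefore

$$\|B^\top\operatorname{diag}(x)C\|\le\|B\|_{\rm op}\,\|\operatorname{diag}(x)C\|=O(N).$$

The neuron unfolding of $E'$ thus has operator norm $O(N)$.

Now let $W=W_1+W_2+W_3$ be a non-negative model with $R'$ components, grouped by class. We may assume that its loss is at most one. Non-negativity gives $\|W_1\|\le\|W\|\le2\|X\|=O(N^{3/2})$. The neuron unfolding of $W_1$ has rank at most $R'$, so

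$$\langle E,W_1\rangle\le\langle E',W_1\rangle\le O(N)\sqrt{R'}\,\|W_1\|=O\big(N^3\sqrt{R'/N}\big).$$

The same argument applies to $W_2$ and $W_3$. When $m=2$, we use the constant $\alpha_3=\mathbb E(Z-G)\ge0$.

Finally, $\mathbb E[Z(G-Z)]=0$, so both $\langle E,X\rangle$ and $\|E\|^2$ equal $N^3(\mathbb E(G-Z)^2+o(1))$. The proposition follows from

$$\|X-W\|^2\ge2\langle E,X-W\rangle-\|E\|^2.\qquad∎$$

### 4.4 Proof of Theorem 2

#### 4.4.1 The envelope

Let $\psi_m$ be the least concave function above $\mathcal P_m$. It is nondecreasing, since $\psi_m\le1=\psi_m(1)$. Its supporting lines at interior points are therefore admissible, and (12) gives $\Phi_m\le\psi_m$ on $(0,1)$. At $\ell=1$ this is trivial. At $\ell=0$ it follows from monotonicity of $\Phi_m$ and the limit $\psi_m(\ell)\to0$ established below.

For the converse, we first note that $\Phi_m$ is concave. Given two tensors with signed models, permute their axes so that the classes agree, and pad with zeros as needed. Scale their squared norms to $s$ and $1-s$, and concatenate them along one axis. Their signed models combine, with the corresponding weighted mean of the two losses. Any non-negative model of the concatenation restricts to a non-negative model of each block, without extra components. Lower bounds therefore combine with the same weights.

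In particular, $\Phi_m$ is continuous on $(0,1)$. Proposition 1 and Section 4.1.4 place its graph above every point (2). Letting $V\to0$ in (3) gives $\Phi_2(1)=1$. The value at one does not depend on $m$, because the zero model always has loss one. Thus $\Phi_m\ge\psi_m$.

#### 4.4.2 The explicit formulas

The formula for $m=1$ is immediate. For the other cases, every point (2) satisfies

$$1-\ell_+=\frac{\zeta}{1+\zeta}(1-\ell).$$

For $m=2$ we have $\zeta\ge8$, with equality at $V=2$, where $\ell=1/4$. For $m=3$ we have $\zeta\ge(3+V)^2/(4V)\ge3$, with equality at $V=\mu=3$, where $\ell=1/2$. This proves the linear bounds. Concavity makes them exact from these points to $(1,1)$.

For $m=2$, substituting $p=2/(2+V)$ gives $(\ell,\ell_+)=(p^2,p/(2-p))$. The slope of this curve is $1/(p(2-p)^2)$. It decreases on $0<p\le1/2$ and equals $8/9$ at $p=1/2$. The function in part 2 is therefore the required envelope.

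For $m=3$, put $d=\ell_+-\ell$. Then $\ell=\omega d$ and $d\le1/\zeta$, so $d^3\le\ell/(\omega\zeta^2)$. Writing $h=3+2V-\mu>0$, we have

$$\omega\zeta^2=\frac{\mu^4\,[3Vh^2+27(1+V-h)^2]}{V^5(1+V)}.$$

If $V\ge1$ and $h\ge70\sqrt V$, then $\mu\ge V/2$ makes this at least $3\cdot70^2/32>432$. If $h<70\sqrt V$ and $V\to\infty$, then $\mu\sim2V$ and $1+V-h\sim V$. The expression is then at least $432-o(1)$.

For bounded $V$, Cauchy–Schwarz gives $\omega\ge(1+V)/(V^2/3+V^3/27)$. This is bounded away from zero, so $d=O(\ell)$. Hence, for each $\eta>0$, there is a constant $C_\eta$ such that $\mathcal P_3$ lies below the concave function

$$(1+\eta)(\ell/432)^{1/3}+C_\eta\ell.$$

For the matching lower bound, take the largest allowed $\mu$ and let $V\to\infty$. Then $\zeta\sim4V$ and $\omega\sim27/V^2$. Along this continuous curve, $\ell\to0$ and $\ell_+^3/\ell\to1/432$. ∎

### 4.5 Proof of Proposition 3

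Apply Section 4.2.1 with $\delta=\varepsilon/(9\Lambda)$. The rounded model has loss at most $(\sqrt\ell+\varepsilon/3)^2\le\ell+\varepsilon$.

For each class in use, let $\Pi_i$ average along its axis over indices with equal rounded loadings. These operators are commuting orthogonal projections. Their sum $S$ therefore has eigenvalues in $\{0,1,\dots,m\}$, and its range contains the rounded model. The projection of $X$ onto this range has squared norm at least $1-\ell-\varepsilon$.

Take $Z=2SX/(m+1)$. This is a non-negative model with at most $m(3/\delta)^R$ components. On an eigenspace with eigenvalue $s\in[1,m]$, it explains the fraction

$$1-\Big(1-\frac{2s}{m+1}\Big)^2\ge\frac{4m}{(m+1)^2}.$$

Summing over eigenspaces proves the claim. The constant is the one in the inequality of Kantorovich [1948]. ∎

### 4.6 Proof of Theorem 4

#### 4.6.1 Two components

For one class, apply the theorem that a non-negative matrix of rank at most two has non-negative rank equal to its rank [Cohen and Rothblum, 1993]. Otherwise, by symmetry, $X_{ntk}=u_nA_{tk}+v_tB_{nk}$ with $u,v\ne0$.

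If both loadings change sign, choose strictly positive vectors $x\perp u$ and $y\perp v$. Then $\sum_{n,t}x_ny_tX_{ntk}=0$ for every $k$, so $X=0$.

We may therefore assume $v\ge0$. Let $a_k^-$ and $a_k^+$ be the minimum and maximum of $A_{tk}/v_t$ over times with $v_t>0$. At these times,

$$X_{ntk}=[u_n]_+(A_{tk}-v_ta_k^-)+[-u_n]_+(v_ta_k^+-A_{tk})+v_t\min_{t':\,v_{t'}>0}\frac{X_{nt'k}}{v_{t'}}.$$

These are three non-negative components. At times with $v_t=0$, use $[A_{tk}]_+$ and $[-A_{tk}]_+$ as the first two slices.

#### 4.6.2 Type $(2,1,0)$

Let $(s_{tk})$ be the Sylvester–Hadamard matrix of order $T$. Its entries are $\pm1$, its rows are orthogonal, and each column has at least $T/2$ positive entries. Choose thresholds $\theta_k\in\{1/2,\dots,N-1/2\}$, using each value at least eight times. Define

$$X_{ntk}=[s_{tk}(n-\theta_k)]_+=\tfrac12ns_{tk}-\tfrac12\theta_ks_{tk}+\tfrac12|n-\theta_k|.$$

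The right side has type $(2,1,0)$.

We use the argument behind Lindsey's lemma [see Babai et al., 1986]. If each column in a set $Q$ is constant on a set $S$ of rows, then $|Q||S|^2\le\|s^\top1_S\|^2=T|S|$. Thus $|S||Q|\le T$. The same holds with rows and columns exchanged.

Consider an exact non-negative decomposition. Say that a component *touches* $(t,k)$ if it is positive at $(n,t,k)$ for some $n$. At such an entry $X_{ntk}>0$, so $s_{tk}=\operatorname{sign}(n-\theta_k)$.

For a time-slicing component with loading support $S$, every touched column of $s$ is constant on $S$. It therefore touches at most $T$ pairs.

For a trial-slicing component, order its loading support $S$ by threshold. Every touched row of $s$ is monotone on $S$, and hence constant on the first or the last $\lceil|S|/2\rceil$ elements. There are at most $2T/\lceil|S|/2\rceil$ such rows. The component therefore touches at most $4T$ pairs.

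The $N$ vectors $([n-j+1/2]_+)_{n=1}^N$, for $1\le j\le N$, form a triangular basis. Each equals $X_{\cdot tk}$ for at least $4T$ pairs. At most $R_{\rm time}+R_{\rm trial}$ of these vectors can have all their occurrences touched by time- or trial-slicing components. The rest lie in the span of the neuron loadings. Hence $R_{\rm neuron}\ge N-R_{\rm time}-R_{\rm trial}$. Since $N$ components always suffice, $\operatorname{srk}_+(X)=N$.

#### 4.6.3 Type $(1,1,1)$

Take independent uniform bits $b_{nk}$ and set

$$X_{ntk}=1_{n\ne t}+b_{tk}-b_{nk}.$$

This tensor is non-negative and has type $(1,1,1)$. It vanishes for $n=t$. Elsewhere it is positive exactly when $b_{nk}\le b_{tk}$.

A *matching* is a set of off-diagonal positions $(n,t)$ in distinct rows and distinct columns. Viewed as directed edges, these positions form disjoint paths and cycles. The bits of one trial are nondecreasing along a path of $j$ edges with probability $(j+2)/2^{j+1}$. For a cycle of $j\ge2$ edges, the probability is $2^{1-j}$. Both are at most $(3/4)^j$.

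A matching of size $\nu\ge1$ is thus positive throughout on a given trial with probability at most $(3/4)^\nu$. By the Chernoff bound, the probability that this occurs on at least $10K/\nu$ trials is at most

$$\Big(\frac{e\nu}{10}(3/4)^\nu\Big)^{10K/\nu}\le e^{-1.8K},$$

where we used $ex\le e^x$. There are at most $N^N$ matchings. Since $K\ge N\ln N$, we can fix the bits so that none of these events occurs.

Now let $w_kC_{nt}$ be a nonzero component in an exact non-negative decomposition, and put $\nu=\operatorname{rank}C$. A nonzero $\nu\times\nu$ minor supplies a matching in the support of $C$. This matching is positive on every trial with $w_k>0$, so $|\operatorname{supp}w|\operatorname{rank}C\le10K$.

Each matrix $X_{\cdot\cdot k}$ is $-I$ plus a matrix of rank at most two. Therefore

$$N-2\le R_{\rm neuron}+R_{\rm time}+\sum_{r:\,w_k^{(r)}>0}\operatorname{rank}C^{(r)}.$$

Averaging over $k$ gives $N-2\le R_{\rm neuron}+R_{\rm time}+10R_{\rm trial}$. ∎

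### 4.7 Proof of Proposition 5

Consider one class, $\sum_{j=1}^ru^{(j)}\otimes A^{(j)}$. Put $u^{(0)}=-\sum_{j=1}^ru^{(j)}$ and $A^{(0)}=0$, and let $\bar A$ be the mean of $A^{(0)},\dots,A^{(r)}$. With scalars added entrywise,

$$\sum_{j=0}^r\big(1+\eta u^{(j)}\big)\otimes\Big(\beta+\frac{A^{(j)}-\bar A}{\eta}\Big)=(r+1)\beta+\sum_{j=1}^ru^{(j)}\otimes A^{(j)}.$$

All factors on the left are non-negative once $\eta>0$ is small and $\beta$ is large. Applying this to each class in use proves the proposition. ∎
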